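# Model Collapse Before Genetic Drift: The Compact Genetic Algorithm and Smart Restarts on Jump Functions with Wide Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The smart-restart compact genetic algorithm (cGA) of Doerr and Zheng gives a run with population size $\mu$ a budget of $b\mu^2$ iterations, roughly the time until genetic drift sets in. We ask how much of this budget is useful when the run has to wait in front of a fitness valley. We answer this for the cGA with the usual margins on noise-free Jump functions with $K\ln n\le k\le n/20$ and for $\mu\ge n^{K_0}$, where $K$ and $K_0$ are large constants.

The answer involves an explicit number $M$, which for $k\le\sqrt n$ is $\Theta(e^{k+\kappa\sqrt k})$ with $\kappa\approx0.871$. For $\mu\le M$, with high probability the model is useful for only $\Theta(n\mu\log\mu)$ iterations, after which selection drives it to a local optimum. The critical population size is therefore $\Theta(M/(kn))$. Within the stated range, population sizes sufficiently below this value give an expected runtime of $\Theta(n^k)$, and the best one gives $\Theta(M)$.

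The smart-restart cGA, with constant update factor, $1/n\le b\le n$, and population sizes rounded to well-behaved values, needs expected time $\Theta(bM^2/(kn)^2)$. The parallel-run cGA needs only $O(kM)$.

## 1 Introduction

The compact genetic algorithm [HLG99] is an estimation-of-distribution algorithm with a single parameter, the hypothetical population size $\mu$. Large values make it slow. Small values expose it to genetic drift, that is, to movements of the sampling frequencies that have no support from the fitness. Doerr and Zheng [DZ20b] showed that a neutral frequency needs $\Theta(\mu^2)$ iterations to reach a boundary.

On this basis they designed the *smart-restart cGA* [DZ20a, ZD23], which tries geometrically growing population sizes and ends each run after $b\mu^2$ iterations. On OneMax and on Jump functions with small jump size, its runtime guarantee is better by a logarithmic factor than the one for the *parallel-run cGA* [Doe21].

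Less is known for larger jump sizes $k$. Hasenöhrl and Sutton [HS18] proved for $k=o(n)$ and $\mu=\Omega(ne^{4k}+n^{3.5+\varepsilon})$ that $O(\mu n^{1.5}\log n)$ iterations suffice with high probability. Doerr [Doe21] proved a lower bound of $\exp(\Omega(k))$ for all population sizes. Witt [Wit23] studied variants with a shifted gap. The experiments in [DZ20a] show a catastrophic loss of performance below some population size, which is attributed there to genetic drift. On the related Cliff function, Neumann, Sudholt, and Witt [NSW22] analyzed the negative drift near the cliff under assumptions on the sampling variance. Their experiments suggest a transition from $n^{\Theta(n)}$ to $2^{\Theta(n)}$.

The budget $b\mu^2$ is justified by what happens to a run after that time. This leaves open whether the run is useful up to that time. Jump is the natural test, because the cGA has to wait at the edge of the gap for a lucky sample. Suppose that the waiting time is $M$. If genetic drift limited the lifetime of the model, then up to polynomial factors $\mu=\sqrt M$ would suffice, and smart restarts would cost $M$.

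**Our contribution:** We show that selection ends the wait much earlier. Let $K\ln n\le k\le n/20$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $\kappa\approx0.871$ be the unique zero of
$$F(u)=2\varphi(u)\Phi(u)-4\int_0^u\varphi(y)^2\,dy,$$
and put
$$D^*=k+\kappa\sqrt{k(1-k/n)},\qquad M=(1-D^*/n)^{-n},\qquad \mu_c=\frac{M}{kn}.$$

For $n^{K_0}\le\mu\le M$, a run with high probability behaves as follows (Lemmas 8 to 10). For $\Theta(n\mu\log\mu)$ iterations, each sample is optimal with probability $\Theta(1/M)$. Then the frequencies separate. After $n^{O(1)}\mu$ iterations they all sit at the margins and encode a local optimum. At this time, a neutral frequency would still be within $1/n$ of its initial value with high probability [DZ20b].

This has three consequences (Corollary 12 and Theorem 13).

- For $n^{K_0}\le\mu\le c\mu_c$, with $c$ a small constant, the expected runtime is $\Theta(n^k)$. This is as slow as the $(1+1)$ EA [DJW02], although $\mu^2$ may be nearly the square of the waiting time $M$.
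- The best expected runtime over all $\mu\ge n^{K_0}$ is $\Theta(M)$. For $k=o(n)$ this is $e^{(1+o(1))k}$. The best previous bounds we know of are $\exp(\Omega(k))$ and $e^{4k}n^{O(1)}$.
- With constant update factor, $1/n\le b\le n$, and well-behaved population sizes, the smart-restart cGA has expected runtime $\Theta(b\mu_c^2)$. The parallel-run cGA has expected runtime $O(kM)$. So smart restarts square the runtime, apart from polynomial factors.

The mechanism is a competition between the bit positions. A position with an above-average probability of a zero sees fewer zeros in the rest of the string. At the edge of the gap this makes its own zero more valuable, and its probability grows further. Sampling noise only supplies an initial asymmetry of roughly $\mu^{-1/2}$, which selection amplifies exponentially.

The qualitative idea that selection for an intermediate value of an additive trait destroys variation goes back to Wright [Wri35]. Approximating the cGA by its mean dynamics [RH06] and escaping unstable points through noise [Pem90] are also established ideas. Our main technical ingredient is a monotonicity property of the fitness signal (Lemma 2). It holds for every sampling variance, which lets us follow the process all the way to the margins.

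Section 2 fixes the notation. Section 3 analyzes the fitness signal, Section 4 derives the runtime results, and Section 5 concludes.

## 2 Preliminaries

### 2.1 The Compact Genetic Algorithm

We describe the model by the probabilities $q_i\in I:=[1/n,1-1/n]$ of sampling a **zero** in position $i$. Initially $q^0=(\frac12,\dots,\frac12)$. Iteration $t+1$ draws two independent samples from $q^t$ and lets the fitter one win, the first in case of a tie. It then sets
$$q_i^{t+1}=[q_i^t+d_i/\mu],$$
where $d_i$ is the loser's bit minus the winner's bit, and $[\cdot]$ denotes capping into $I$. The runtime $T$ is the first iteration in which the optimum is sampled. Each iteration costs two fitness evaluations.

We write
$$h_i=q_i(1-q_i),\quad \theta_i=\ln\frac{q_i}{1-q_i},\quad D=\sum_iq_i,\quad \sigma^2=\sum_ih_i,\quad S=\sum_i\Big(q_i-\frac Dn\Big)^2,$$
and $P(q)=\prod_i(1-q_i)$ for the probability of sampling $1^n$. Note that $\frac1{2n}\le h_i\le\frac14$ and $\sigma^2=D(1-D/n)-S\ge1-1/n$.

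### 2.2 The Parallel-run cGA and the Smart-restart cGA

The parallel-run cGA interleaves runs with population sizes $1,2,4,\dots$. After round $j$, each of the first $j$ runs has made $2^j-1$ iterations.

The smart-restart cGA with update factor $U>1$ and budget factor $b$ performs, for $j=1,2,\dots$, a fresh run with population size $\mu_j=2U^{j-1}$ for $\lceil b\mu_j^2\rceil$ iterations.

As is common, we call $\mu$ *well-behaved* if $(\frac12-\frac1n)\mu$ is an integer. We round each $\mu_j$ up to a well-behaved value, which adds less than $3$. This is needed only to apply part (ii) of the following result.

**Theorem 1** ([Doe21, Theorems 2 and 22]).

(i) *If the cGA with every $\mu\ge\tilde\mu$ finds the optimum within $\mu T_0$ iterations with probability at least $3/4$, then the parallel-run cGA has expected runtime $O(\tilde\mu T_0\log(\tilde\mu T_0))$.*

(ii) *There are constants $\alpha_1,\alpha_2>0$ such that for large $n$, all $k$, and all well-behaved $\mu$, the runtime of the cGA on Jump is at least $e^{\alpha_2k}$ with probability at least $1-e^{-\alpha_1k}$.*

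### 2.3 Jump Functions and Standing Assumptions

A string with $a$ zeros has Jump fitness $a$ if $0<a<k$, and $n+k-a$ otherwise. Let $f$ be the same function, except that $f(1^n)=0$. Runs on $f$ and on Jump agree until $1^n$ is sampled, so we analyze the run on $f$.

Throughout, $n$ is sufficiently large and
$$K\ln n\le k\le n/20,\qquad \mu\ge n^{K_0}.$$
Here $K_0\ge400$ is a sufficiently large constant, and $K$ is sufficiently large in terms of $K_0$. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $K_0$ or $K$. We have $e^k\le M\le e^{2k}$.

We use the following classical facts on a sum of independent Bernoulli variables with mean $m$ and variance $v^2$ (see [Pit97]).

- Its distribution is log-concave, hence unimodal.
- Every mode is within distance $1$ of $m$ (Darroch's rule).
- Its distribution function is within $O(1/v)$ of the corresponding normal one (Berry–Esseen).
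- It takes the value $a$ with probability $v^{-1}\varphi((a-m)/v)+O(v^{-2})$, uniformly in $a$ (local limit theorem).

## 3 The Fitness Signal

For independent samples $X,Y$ from $q$, the *signal* of position $i$ is
$$s_i=E[\operatorname{sgn}(f(X)-f(Y))\mid X_i=0,\ Y_i=1].$$
It is a symmetric polynomial in the other $n-1$ coordinates, the same for each $i$. Its first and second partial derivatives are bounded in absolute value by $4$ and $16$. Since $d_id_j=(X_i-Y_i)(X_j-Y_j)$ whichever sample wins, we have
$$E[d_i]=2h_is_i,\qquad E[d_i^2]=2h_i,\qquad E[d_id_j]=0\quad(i\ne j).\tag{1}$$

Let $\pi$ be the distribution of the number of zeros outside position $i$. Regarding $f$ as a function of the number of zeros, put $r(a)=\sum_{a'}\pi_{a'}\operatorname{sgn}(f(a)-f(a'))$. Antisymmetry gives $\sum_a\pi_ar(a)=0$, so $s_i=\sum_a\pi_a(r(a+1)-r(a))$. In order of increasing fitness, the levels are $0,1,\dots,k-1,n,n-1,\dots,k$. Hence
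$$s_i=\sum_{a<k}\pi_a(\pi_a+\pi_{a+1})-\sum_{a\ge k}\pi_a(\pi_a+\pi_{a+1})+2\pi_{k-1}\sum_{a>k}\pi_a.$$

For finitely supported sequences, write $u^+_a=u_{a-1}$ and
$$\beta(u,v)=\sum_{a<k}u_a(v_a+v_{a-1})+\sum_{a\ge k}u_a(2v_{k-1}-v_a-v_{a-1}).$$
Shifting indices shows that $\beta(u^+,u)=\beta(u,u)$ for every $u$, and that
$$s_i=\beta(\pi,\pi).\tag{2}$$
Let $\pi^*=\max_a\pi_a\ge1/n$. By unimodality, (2) implies
$$s_i\ge(\pi^*)^2\ \text{ if }\pi_{k-1}\ge\pi_k,\qquad s_i\le2\pi_{k-1}-(\pi^*)^2\ \text{ if }\pi_{k-1}<\pi_k.\tag{3}$$

Now fix $j\ne i$, and let $w$ be the distribution of the number of zeros outside $\{i,j\}$. Let $\psi(x)=\beta(\pi,\pi)$ for $\pi=(1-x)w+xw^+$. Then $s_i=\psi(q_j)$ and $s_j=\psi(q_i)$.

Put $A=\beta(w,w)$, $B=\beta(w^+,w^+)$, $\Gamma=(A-B)/2$, and $\Lambda=\beta(w,w^+)-B$. Bilinearity gives
$$\psi(x)=(1-x)A+xB+x(1-x)\Lambda,\qquad \psi'(x)=-2\Gamma+(1-2x)\Lambda.\tag{4}$$
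With $\Delta_a=w_a^2-w_{a-1}w_{a+1}\ge0$, we have
$$\Gamma=w_{k-1}^2+(w_{k-1}-w_{k-2})\sum_{a\ge k}w_a,\qquad \Lambda=\sum_{a\ge k-1}\Delta_a-\sum_{a\le k-2}\Delta_a.\tag{5}$$
The first identity holds because $B$ is $A$ with $k-1$ in place of $k$. For the second, expand $\Lambda=\beta(w-w^+,w^+)$ and telescope, using
$$(w_a-w_{a-1})(w_{a-1}+w_{a-2})=w_aw_{a-1}-w_{a-1}w_{a-2}-\Delta_{a-1}.$$

The next lemma says that a nearly vanishing signal decreases in every other coordinate.

**Lemma 2.** *If $x\in I$ and $|\psi(x)|\le n^{-7}$, then $\psi'(x)\le-n^{-6}$.*

*Proof.* By (3), $\pi=(1-x)w+xw^+$ satisfies $n^{-2}/3\le\pi_{k-1}<\pi_k$. Thus $\rho:=w_{k-2}/w_{k-1}<1$, since otherwise log-concavity would give $w_{k-2}\ge w_{k-1}\ge w_k$ and so $\pi_{k-1}\ge\pi_k$. By (5),
$$\Gamma\ge w_{k-1}^2\ge\pi_{k-1}^2\ge n^{-4}/9.$$
For $a\le k-2$ we have $w_{a+1}\ge w_{a-1}$, so $\Delta_a\le w_a^2-w_{a-1}^2$. Hence $\Lambda\ge-w_{k-2}^2\ge-\Gamma$. If also $\Lambda\le\Gamma$, then (4) gives $\psi'(x)\le-\Gamma$, and we are done.

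Let $\Lambda>\Gamma$. By log-concavity, $w_{a-1}\le\rho w_a$ for $a\le k-1$, and $w_{a-1}\ge\rho w_a$ for $a\ge k-1$. Comparing term by term, we get $\beta(w,w^+)\le\rho A$. Hence $\psi'(0)=\beta(w,w^+)-A\le-(1-\rho)A$, and
$$-n^{-7}\le\psi(x)=A+x\psi'(0)-x^2\Lambda\le(1-(1-\rho)x)A-n^{-6}/9.$$
This forces $A>0$. So $\psi'(0)\le0$, and $\psi'(x)=\psi'(0)-2x\Lambda\le-2n^{-5}/9$. ∎

Let $\hat s_i$ be $s_i$ capped into $[-n^{-7},n^{-7}]$. By Lemma 2, $\hat s_i$ is non-increasing in every coordinate. Moreover, for $q_i\ge q_j$,
$$\hat s_i\ge\hat s_j,\qquad\text{and}\qquad s_i-s_j\ge n^{-6}(q_i-q_j)\ \text{ if }|s_i|,|s_j|\le n^{-7}.\tag{6}$$

Call a coordinate *low* if it is at most $1/n+n^{-2}$, *high* if it is at least $1-1/n-n^{-2}$, and *free* otherwise.

**Lemma 3.** *Suppose that none of the coordinates $j\ne i$ is free and that $m$ of them are high. Then $\hat s_i=n^{-7}$ if $m<k$, and $\hat s_i=-n^{-7}$ if $m\ge k$. In particular, $|s_i|<n^{-7}$ implies that some $j\neq i$ is free.*

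*Proof.* By monotonicity, it suffices to treat $m=k-1$ and $m=k$. The number of zeros outside $i$ is $m-N_1+N_0$, where $N_1$ counts the ones in high positions and $N_0$ the zeros in low positions.

For $m=k-1$,
$$\frac{\Pr[N_0=1]}{\Pr[N_0=0]}\le\frac{(n-k)(n+1)}{n^2-n-1}\le1.$$
So $\Pr[N_0=a]$ is non-increasing for $a\ge0$. Conditioning on $N_1$ gives $\pi_{k-1}\ge\pi_k$, and (3) gives $s_i\ge n^{-2}$.

For $m=k$, we have $\pi_{k-1}\le\Pr[N_1\ge1]\le\frac1{20}+o(1)$ and $\pi_k\ge\Pr[N_0=N_1=0]\ge e^{-1}-o(1)$. By (3), $s_i\le0.1-e^{-2}+o(1)<-0.03$. ∎

For estimates up to constant factors we use the normal approximation. The derivative $F'(u)=-2\varphi(u)(\varphi(u)+u\Phi(u))$ is negative, and $F(0)>0>F(1)$. So $F$ has a unique zero $\kappa\in(0,1)$, and $|F(u)|\ge c\min\{1,|u-\kappa|\}$.

**Lemma 4.** *Uniformly in $q\in I^n$, the following hold.*

(i) $s_i=\sigma^{-1}F((D-k)/\sigma)+O(\sigma^{-2})$.

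(ii) $|s_i-s_j|=O(|q_i-q_j|/\sigma^2)$.

(iii) *If $\sigma^2\ge k/10$, $k+3\le D\le k+\sqrt k$, and $q_i\ge q_j$, then $s_i-s_j\ge c(q_i-q_j)/k$.*

*Proof.* Removing two positions changes the mean by at most $2$ and the variance by at most $1/2$. Hence both $\pi_a$ and $w_a$ equal $\sigma^{-1}\varphi((a-D)/\sigma)+O(\sigma^{-2})$.

Let $u=(D-k)/\sigma$. Let $\chi(y)=2\varphi(y)$ for $y<-u$, and $\chi(y)=2\varphi(u)-2\varphi(y)$ otherwise. By (2),
$$s_i=\sigma^{-1}\sum_a\pi_a\chi((a-D)/\sigma)+O(\sigma^{-2}).$$
The total variation of $\chi$ is $O(1)$. By the Berry–Esseen bound, the sum is thus $\int\chi\varphi+O(1/\sigma)=F(u)+O(1/\sigma)$. This proves (i).

Neighboring values of $w$ differ by $O(\sigma^{-2})$, so $\Gamma=O(\sigma^{-2})$. By unimodality, $\sum_a|w_{a+1}-w_{a-1}|=O(1/\sigma)$. Therefore
$$|\Lambda|\le\sum_a\Delta_a=\tfrac12\sum_a(w_{a+1}-w_{a-1})^2=O(\sigma^{-3}),$$
and (4) gives (ii).

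In case (iii), Darroch's rule gives $w_{k-2}\le w_{k-1}$. Hence $\Gamma\ge w_{k-1}^2=\Omega(1/k)$, whereas $\Lambda=O(k^{-3/2})$. ∎

**Lemma 5.** *There is a constant $C_0$ such that the following hold.*

(i) *If $D\ge D^*+C_0$, then $s_i\le-c\min\{\sigma,D-D^*\}/\sigma^2$ for all $i$.*

(ii) *If $s_i\le n^{-7}$ for some $i$, then $D\ge k+\kappa\sigma-O(1)$ and $P(q)=O(e^{-S/4}/M)$.*

*Proof.* Let $\sigma_k^2=k(1-k/n)$, and let $C_0$ be large.

(i) From $\sigma^2\le\sigma_k^2+D-k$ we get $\sigma\le\sigma_k+(D-k)/(2\sigma_k)$, and so $D-k-\kappa\sigma\ge(D-D^*)/2$. For $\sigma\ge C_0$, the claim now follows from Lemma 4(i). For $\sigma<C_0$, we use $D-k=\Omega(\sqrt k)$. Chebyshev's inequality gives $\sum_{a<k}\pi_a=o(1)$ and $\pi^*=\Omega(1)$, so $s_i=-\Omega(1)$ by (2).

(ii) For $\sigma\ge C_0$, the bound on $D$ follows from Lemma 4(i). For $\sigma<C_0$, (3) gives $\pi_{k-1}<\pi_k$, so $D\ge k-1$ by Darroch's rule.

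The second derivative of $\ln(1-x)$ is at most $-1$, so
$$\ln P(q)\le n\ln(1-D/n)-S/2.$$
This settles the case $D\ge D^*$. Otherwise $\sigma^2\ge\sigma_k^2-S-O(1)$, whence $\sigma\ge\sigma_k-(S+O(1))/\sigma_k$ and $D^*-D\le S/\sigma_k+O(1)$. The claim follows from $n\ln(1-D/n)\le-\ln M+2(D^*-D)$. ∎

## 4 Theoretical Analysis

### 4.1 Controlling the Random Fluctuations

Divide the run into *blocks* of $L=\lceil n^{-100}\mu\rceil$ iterations. Put
$$\eta=L/\mu=\Theta(n^{-100}),\qquad \xi=n^2\eta^2,\qquad \nu=n^4\mu^{-1/2},\qquad H=n^{2n}L.$$
During a block, each coordinate changes by at most $\eta$ and each signal by at most $4n\eta$. We call a run *regular* if it has the following two properties.

**(R1)** Every block up to time $H$, leading from $q$ to $q'$, satisfies $|q_i'-[q_i+2\eta h_is_i]|\le\xi$ for all $i$.

**(R2)** If $t\le t'\le n^3\mu$ and $q_i^u$ has distance at least $1/\mu$ from the margins for $t\le u<t'$, then
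$$\Big|\theta_i^{t'}-\theta_i^t-\frac2\mu\sum_{t\le u<t'}s_i(q^u)\Big|\le\nu.$$

**Lemma 6.** *A run is regular with probability at least $1-e^{-n^2}$.*

*Proof.* Fix a block and a coordinate. Let $\Sigma_u$ be the sum of the first $u$ uncapped steps $d_i/\mu$. During the block, $h_is_i$ varies by $O(n\eta)$. By (1) and the maximal Azuma inequality, $\Sigma_u=2uh_is_i/\mu+O(n\eta^2)$ for all $u\le L$, except with probability $2e^{-\eta^3\mu/8}=e^{-\Omega(n^3)}$.

The coordinate can meet only one margin during the block, say the lower one. Then
$$q_i'=\max\Big\{q_i+\Sigma_L,\ \max_{u\le L}\big(1/n+\Sigma_L-\Sigma_u\big)\Big\}.$$
This expression is $2$-Lipschitz in $\Sigma$ in the maximum norm, and it equals $[q_i+2\eta h_is_i]$ for the linear path. This gives (R1).

Away from the margins, $\theta_i$ changes by $d_i/(\mu h_i)+O(n^2/\mu^2)$ per iteration. The martingale $\sum_u(d_i/h_i-2s_i)/\mu$ has increments bounded by $3n/\mu$. It stays within $\pm\nu/4$ for $n^3\mu$ iterations, except with probability $e^{-\Omega(n^3)}$. The second-order terms sum to $O(n^5/\mu)=o(\nu)$. This gives (R2), and a union bound finishes the proof. ∎

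Let $m_j=[q_j+2\eta h_js_j]-q_j$ be the *ideal move* in a block. It is zero or has the sign of $s_j$, and $|m_j|\le\eta|s_j|/2$. If it is not capped, for example because $q_j$ is free, then $|m_j|\ge\eta|s_j|/n$.

By Taylor's formula, Lemma 2, and (R1), whenever $|s_i(q)|\le n^{-7}$ we have
$$s_i(q')-s_i(q)=-\sum_{j\ne i}\gamma_jm_j+O(n\xi)\qquad\text{with }n^{-6}\le\gamma_j\le4.\tag{7}$$

Regularity does not prevent two coordinates from staying equal. The next lemma shows that the noise breaks such ties.

**Lemma 7.** *Fix $i\ne j$, a time interval of length $t$, and numbers $\lambda\in[n^{-8},1]$, $h\in[\frac1{2n},\frac14]$, $R\in[1,n]$, and $r>0$. Let $Z=\theta_i-\theta_j$. Consider the event that throughout the interval, $q_i$ and $q_j$ have distance at least $1/\mu$ from the margins and*
$$h\le h_i,h_j\le Rh,\qquad |Z|\le r,\qquad (s_i-s_j)Z\ge\lambda Z^2.$$
*This event has probability at most $(1+r\sqrt\mu)\exp(-\lambda t/(5R\mu))$.*

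*Proof.* Consider a state that satisfies the conditions. By (1), the next change of $Z$ has size $O(n/\mu)$, mean $2(s_i-s_j)/\mu+O(n^2/\mu^2)$, and second moment $v/\mu^2$ with $3/(Rh)\le v\le5/h$.

Let $\alpha^2=5/(h\lambda\mu)\ge1/\mu$, $Q=Z^2+\alpha^2$, and $G=Q^{-1/2}$. Taylor's formula gives, for the next value $G^+$ of $G$,
$$\frac{\mu\,E[G^+-G]}{G}\le-\frac{2\lambda Z^2}{Q}+\frac{v}{2\mu}\cdot\frac{2Z^2-\alpha^2}{Q^2}+O(n^3\mu^{-1/2}).$$
Since $3\lambda\alpha^2/(5R)\le v/\mu\le\lambda\alpha^2$, the right-hand side is at most
$$-\frac{\lambda Z^2}{Q}-\frac{3\lambda}{10R}\cdot\frac{\alpha^4}{Q^2}+O(n^3\mu^{-1/2})\le-\frac{\lambda}{5R}.$$
Here we used $1-y+y^2\ge3/4$ for $y=\alpha^2/Q$.

Set $G$ to zero from the first violation of a condition on. Its expectation at the end of the interval is then at most $\alpha^{-1}e^{-\lambda t/(5R\mu)}$. On the event in question, $G\ge1/(\alpha+r)$. Markov's inequality gives the claim. ∎

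### 4.2 The Lifetime of the Model

For suitable positive constants $C_1,c_1,C_2$, define the times, rounded to integers,
$$t_0=C_1\mu\sqrt n,\qquad t_1=c_1n\mu\ln\min\{\mu,M\},\qquad t_2=C_2n\mu\ln\mu,\qquad t_3=n^{84}\mu.$$
We first show that the model reaches the edge of the gap by time $t_0$ and waits there until time $t_1$.

**Lemma 8.** *Every regular run has the following properties.*

(i) *For $t\le H$, we have $D\ge k+\kappa\sigma-O(1)$ and $P(q^t)=O(e^{-S/4}/M)$.*

(ii) *For $t\le t_1$, all coordinates are free and $\max_{i,j}|\theta_i-\theta_j|\le1/n$.*

(iii) *For $t_0\le t\le H$, we have $D\le D^*+O(1)$.*

(iv) *For $t_0\le t\le t_1$, we have $P(q^t)=\Theta(1/M)$.*

*Proof.* (i) We show by induction that $\min_is_i\le2n^{-8}$ at all block boundaries. Initially all signals are negative, by Lemma 5(i). Let $i$ attain the minimum at the start of a block.

If $s_i\le n^{-8}$, the bound survives the block. Otherwise $s_j>n^{-8}$ and $m_j\ge0$ for all $j$, and some $j\ne i$ is free by Lemma 3. By (7), $s_i$ decreases by at least $\eta n^{-15}-O(n\xi)>0$. Hence $\min_is_i\le n^{-7}$ at all times, and Lemma 5(ii) applies.

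(ii) If a block starts with $D\ge D^*+C_0$, then all signals are at most $-c/n$ by Lemma 5(i), and some coordinate is not low. By (R1), such a block decreases $D$. In particular, $k-O(1)\le D\le n/2+1$ up to time $H$.

Let $W_t=\max_{i,j}|\theta_i^t-\theta_j^t|$. While $W_t\le1$, the $q_i$ agree up to a factor $e$, and so do the $1-q_i$. So all coordinates are free, $\sigma^2=\Theta(D)$, and $|q_i-q_j|=O(W_t\sigma^2/n)$. Lemma 4(ii) and (R2) give
$$W_t\le2\nu+\frac{C}{n\mu}\sum_{u<t}W_u,\qquad\text{hence}\qquad W_t\le2\nu e^{Ct/(n\mu)}.$$
For small $c_1$ and $t\le t_1$, this is at most $2n^4\mu^{-1/4}\le1/n$.

(iii) Consider a block before $t_1$ that starts with $D\ge D^*+C_0$. No ideal move is capped, so by Lemma 5(i) the block decreases $D$ by
$$\Omega(\eta\min\{\sigma,D-D^*\})=\Omega\big(\eta\sqrt{D-D^*}\big).$$
Thus $\sqrt{D-D^*}$ drops by $\Omega(\eta)$ per block, and $D<D^*+C_0$ is reached within $O(\mu\sqrt n)$ iterations. By the first observation in (ii), $D\le D^*+C_0+1$ from then on.

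(iv) By (ii) and (iii), $\ln P(q^t)\ge n\ln(1-D/n)-O(1)\ge-\ln M-O(1)$. The upper bound is part of (i). ∎

Next we show that the wait is over by time $t_2$.

**Lemma 9.** *Let $\mu\le M$. With probability at least $1-n^{-90}$, we have $P(q^t)=O(e^{-k/100}/M)$ for all $t_2\le t\le t_3$.*

*Proof.* Consider a regular run. Let $\ell=\lfloor k/4\rfloor$, and let $z$ be the $\ell$-th largest coordinate. By Lemma 8, the $(\ell+1)$-th largest coordinate is at least $(D-\ell)/n\ge k/(2n)$.

If $t_0\le t\le H$ and $z\le4/5$, then $\sigma^2\ge(D-\ell)/5\ge k/10$. Lemmas 8 and 4(iii) then give
$$s_i-s_j\ge c(q_i-q_j)/k\qquad\text{whenever }q_i\ge q_j.\tag{8}$$

*Step 1: all ties are broken.* During $[t_0,t_1]$, all coordinates are $(1+o(1))k/n$. Apply Lemma 7 with $h=k/(2n)$, $R=4$, $\lambda=\Theta(1/n)$, and $r=10\nu$. The probability that the run is regular and some pair has $|\theta_i-\theta_j|\le10\nu$ throughout $[t_0,t_1]$ is $O(n^6\mu^{-c})$. For large $K_0$, this is at most $n^{-91}$. We exclude this event.

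*Step 2: $z$ exceeds $4/5$ at some time in $[t_0,t_2]$.* Suppose not. By (8), (R2), and induction over time, a gap $\theta_i-\theta_j>2\nu$ cannot shrink by more than $2\nu$ while both coordinates stay away from the margins. So at time $t_1$, all gaps are at least $8\nu$.

Let $i$ and $j$ be the $\ell$-th and $(\ell+1)$-th largest coordinates at time $t_1$. We claim that they keep their ranks until $t_2$. Otherwise, consider the first time that one of them is reached or passed by another coordinate. Go back to the last earlier time at which the gap between these two was at least $5\nu$. In between, one of the two lies in $[k/(2n),4/5]$ and the other is within $6\nu$ of it on the $\theta$-scale. So both stay away from the margins, and the gap remains at least $3\nu$. This is a contradiction.

Thus $q_i,q_j\in[k/(2n),4/5]$ during $[t_1,t_2]$. By (8) and (R2), $Z=\theta_i-\theta_j$ satisfies
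$$Z_t\ge6\nu+\frac c{n\mu}\sum_{t_1\le u<t}Z_u,\qquad\text{hence}\qquad Z_t\ge6\nu\Big(1+\frac c{n\mu}\Big)^{t-t_1}.$$
For large $C_2$, this contradicts $Z_{t_2}\le2\ln n$.

*Step 3: afterwards, $z\ge1/2$ at all block boundaries up to $t_3$.* Otherwise there is a sequence of consecutive blocks that starts with $z\ge3/4$, ends with $z<1/2$, and has $z\in[\frac12-\eta,\frac34+\eta]$ at all its boundaries.

Sort the coordinates decreasingly at each boundary. The sorted vectors also satisfy (R1). Indeed, the ideal moves preserve the order because $|h_is_i-h_js_j|\le2|q_i-q_j|$, and sorting is $1$-Lipschitz in the maximum norm.

For $j\ge\ell$ we have $s_j\le s_\ell$ by (8). With $\theta_{\min}=-\ln(n-1)$, each block therefore satisfies
$$\theta_j'-\theta_\ell'\le\max\{\theta_j-\theta_\ell,\ \theta_{\min}-\theta_\ell'\}+O(n\xi).$$
Over $O(n^{84}/\eta)$ blocks, the errors sum to $o(1)$. The value $\theta_\ell$ starts at $\ln3$ or more, stays above $-o(1)$, and ends below $0$. Hence
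$$\theta_j^{\rm end}\le\max\{\theta_j^{\rm start}-\ln3,\ \theta_{\min}\}+o(1).$$
Since $q_j^{\rm start}\le\frac34+\eta$, this gives $q_j^{\rm end}\le(\frac23+o(1))q_j^{\rm start}+\frac2n$. Summing up, we obtain
$$D^{\rm end}\le\ell+\big(\tfrac23+o(1)\big)D^{\rm start}+2\le\big(\tfrac{11}{12}+o(1)\big)k,$$
which contradicts Lemma 8(i).

So during $[t_2,t_3]$ we have $S\ge\ell(\frac12-\eta-\frac Dn)^2\ge k/25$, and Lemma 8(i) gives the claim. ∎

Finally, the model collapses completely. The sampling variance becomes constant in this phase, so we rely on Lemmas 2 and 3 instead of the normal approximation.

**Lemma 10.** *Let $\mu\le M$. With probability at least $1-2e^{-n^2}$, at all times $t_3\le t\le H$ exactly $k$ coordinates are high and all others are low. In particular, $P(q^t)=\Theta(n^{-k})$ at these times.*

*Proof.* A *window* is a sequence of $\lceil n^{12}/\eta\rceil$ consecutive blocks. A *long tie* is a window throughout which two fixed coordinates have distance at least $1/\mu$ from the margins and signals in $[-n^{-7},n^{-7}]$.

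By (6), Lemma 7 applies to long ties with $\lambda=n^{-8}$, $h=1/(2n)$, $R=n$, and $r=2\ln n$. Since $\mu\le e^n$, a union bound shows that a long tie occurs before $t_3$ with probability at most $e^{-n^2}$. From now on, consider a regular run without such a tie. The rest of the argument is deterministic.

Let $\delta=n^{-30}$ and $\varepsilon=n^{-80}$. At a block boundary, call $i$ *locked* if $q_i\ge1-1/n-\xi$ and $s_i\ge\delta$.

*Step 1: a locked coordinate stays locked.* Since $\eta\delta/n\ge\xi$, its ideal move reaches the margin, so $q_i'\ge1-1/n-\xi$. If $s_i\ge2\delta$, the signal is still at least $\delta$ after the block.

Let $s_i<2\delta$. Then $s_j\le3\delta$ for all $j$. This follows from (6) if $q_j\le q_i$, and from $|s_j-s_i|\le4\xi$ otherwise. By Lemma 3, some $j$ is free, and (6) gives $s_j\le-n^{-9}$ for it. By (7),
$$s_i(q')-s_i(q)\ge\eta n^{-16}-O(n\eta\delta)-O(n\xi)>0.$$

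*Step 2: if fewer than $k$ coordinates are locked, another one is locked within $n^{82}\mu$ iterations.* Suppose not, and let $J$ be the set of unlocked coordinates. Put $y=\max_{j\in J}q_j$ and $g=\max_{j\in J}\hat s_j$. By (6), an index $i$ attaining $y$ also attains $g$. We call it the *leader*. It may change from block to block.

(a) While $g\le-\varepsilon$, the leader is not low, since otherwise Lemma 3 would give $g>0$. So $y$ drops by at least $\eta\varepsilon/n-\xi$ per block. Hence $g>-\varepsilon$ is reached within $O(n^{81}\mu)$ iterations.

(b) From then on, $g\ge-2\varepsilon$. If $g\ge-\varepsilon$, this bound survives the block. If $-2\varepsilon\le g<-\varepsilon$, then $m_j\le0$ for $j\in J$, and $m_j\le\xi$ for $j\notin J$. By Lemma 3, some $j\ne i$ is free, and it belongs to $J$. By (7), $s_i$ increases by at least $\eta\varepsilon n^{-7}-O(n\xi)>0$. As a consequence of $g\ge-2\varepsilon$, the value $y$ loses at most $2\eta\varepsilon$ per block.

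(c) Every subsequent window contains a boundary with $g\ge2\delta$. Otherwise $|g|\le2\delta$ at all its boundaries. Then $m_j\le\eta\delta$ for all $j$, and the leader has $|m_i|\le\eta\delta$. By (7), each block changes $g$ by at least
$$n^{-6}\sum_j|m_j|-O(n\eta\delta).$$
Summing over the window shows that the $|m_j|$ of all its blocks total $O(n^{19}\delta)=O(n^{-11})$. So during the window, the state moves by $O(n^{-11})$ in the $1$-norm, and each signal changes by $O(n^{-11})$.

A coordinate $j$ that is free at the start of the window thus keeps a distance of $n^{-2}/2$ from the margins. It must start with $|s_j|\le n^{-7}/2$, since otherwise its own ideal moves would total $\Omega(n^4)$. Hence $|s_j|<n^{-7}$ throughout the window. Lemma 3 applied to the leader gives one such $j$, and Lemma 3 applied to $j$ gives a second one. These two form a long tie, a contradiction.

(d) After a boundary with $g\ge2\delta$, the current leader keeps a signal of at least $\delta$ for $\lfloor\delta/(4n\eta)\rfloor$ blocks. None of its ideal moves in these blocks is capped, as it would then become locked. So it gains $\Omega(\delta^2/n^2)=\Omega(n^{-62})$.

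By (b), $y$ loses only $O(n^{-68})$ per window. By (c) and (d), it therefore gains $\Omega(n^{-62})$ in any two consecutive windows. This can continue for only $O(n^{74}\mu)$ iterations, which proves Step 2.

*Step 3: the other coordinates fall.* After $kn^{82}\mu$ iterations, $k$ coordinates are locked. By Lemma 3 and monotonicity, every other coordinate $j$ then has $s_j\le-n^{-7}$. Hence
$$q_j'\le\max\{q_j-\eta n^{-8},\ 1/n\}+\xi.$$
After $O(n^8\mu)$ further iterations, $q_j\le1/n+\xi$ at every boundary. Since $\xi+\eta<n^{-2}$, the claim holds inside the blocks as well. ∎

### 4.3 The Runtime of the Original cGA

**Theorem 11.** *Let $K\ln n\le k\le n/20$ and $\mu\ge n^{K_0}$. The runtime $T$ of the cGA on Jump satisfies the following.*

(i) *For all $t$, $\Pr[T\le t]=O(t/M)$.*

(ii) *For $2t_0\le t\le t_1$, $\Pr[T>t]\le e^{-ct/M}+e^{-n^2}$.*

(iii) *If $\mu\le M$, then for all $t$,*
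$$\Pr[T\le t]=O\Big(\frac{n\mu\ln\mu}{M}+\frac t{n^k}\Big).$$

*Proof.* We have $\Pr[T\le t]\le2\sum_{u<t}E[P(q^u)]$. For (i) and (iii), we may assume $t\le n^k\le H$. Lemmas 6 and 8 give $E[P(q^u)]=O(1/M)$, which proves (i).

Let $\mu\le M$. For $t_2\le u\le t_3$ and large $K$, Lemmas 6, 8, and 9 give $E[P(q^u)]=O(n^{-90}/M)$. For $u\ge t_3$, Lemma 10 gives $E[P(q^u)]=O(n^{-k})$. The sum is therefore $O(t_2/M+t_3n^{-90}/M+tn^{-k})$, which proves (iii).

For (ii), consider the event that for all $u\in[t_0,t)$, we have $P(q^u)\ge c/M$ but the optimum is not sampled. This event has probability at most $(1-c/M)^{t-t_0}$. By Lemma 8(iv), it contains every regular run with $T>t$. ∎

For $\mu\ge\mu_c$ we have $t_1/M=\Theta(\mu/\mu_c)$. Hence a run with $\mu=\omega(\mu_c)$ succeeds by time $t_1$ with high probability. A run with $n^{K_0}\le\mu=o(\mu_c)$ fails with high probability within any budget of $o(n^k)$ iterations. In this sense, $\mu_c$ is the critical population size.

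**Corollary 12.** *Let $K\ln n\le k\le n/20$.*

(i) *There is a constant $c>0$ such that $E[T]=\Theta(n^k)$ for all $n^{K_0}\le\mu\le c\mu_c$.*

(ii) *Every $\mu\ge n^{K_0}$ gives $E[T]=\Omega(M)$, and $\mu=M/\sqrt n$ gives $E[T]=\Theta(M)$.*

*Proof.* The lower bounds follow from Theorem 11(iii), using $\ln\mu\le2k$, and from Theorem 11(i).

For the upper bounds, let $\mu\le M$. By Lemma 10,
$$\Pr[T>t]\le2e^{-n^2}+(1-cn^{-k})^{t-t_3}\qquad\text{for }t_3\le t\le H.$$
The margins also guarantee $\Pr[T>t]\le(1-n^{-n})^t$ for all $t$. Summing these bounds gives $E[T]=O(t_3+n^k)=O(n^k)$ and $\sum_{t>n^{2k}}\Pr[T>t]=o(1)$.

Now let $\mu=M/\sqrt n$. By Theorem 11(ii), the times up to $t_1$ contribute $O(t_0+M)=O(M)$ to $E[T]$. Moreover, $\Pr[T>t_1]\le e^{-\Omega(k\sqrt n)}$, so the times between $t_1$ and $n^{2k}$ contribute $o(1)$. ∎

### 4.4 The Runtimes of the Two Parameter-less cGAs

**Theorem 13.** *Consider Jump with $K\ln n\le k\le n/20$.*

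(i) *The parallel-run cGA has expected runtime $O(kM)$.*

(ii) *The smart-restart cGA with constant update factor $U>1$, budget factor $1/n\le b\le n$, and population sizes rounded to well-behaved values has expected runtime*
$$\Theta(b\mu_c^2)=\Theta\Big(\frac{bM^2}{k^2n^2}\Big).$$

*Proof.* (i) By Theorem 11(ii), there is a constant $C$ such that every $\mu\ge M/\sqrt n$ succeeds within $C\mu\sqrt n$ iterations with probability at least $3/4$. Apply Theorem 1(i).

(ii) In this part, constants may depend on $U$. For $\mu_j\ge\mu_c$, the budget $b\mu_j^2$ exceeds the time $t_1=\Theta(kn\mu_j)$ of the run. By Theorem 11(ii), the run fails with probability at most $e^{-c\mu_j/\mu_c}+e^{-n^2}$. This is at most $1/(2U^2)$ once $\mu_j\ge C\mu_c$. The runs before this point cost $O(b\mu_c^2)$ in total. The later ones have expected cost
$$O(b\mu_c^2)\sum_{i\ge0}U^{2i}(2U^2)^{-i}=O(b\mu_c^2).$$

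For the lower bound, first consider the $O(\log n)$ runs with $\mu_j<n^{K_0}$. For large $K$, their budgets are below $e^{\alpha_2k}$. By Theorem 1(ii), they all fail with probability $1-o(1)$.

Next consider the runs with $n^{K_0}\le\mu_j\le\zeta\mu_c$, where $\zeta\in(0,1)$ is a constant. By Theorem 11(iii), the probability that one of them succeeds is at most
$$\sum_jO\Big(\frac{\mu_j}{\mu_c}+\frac{b\mu_j^2}{n^k}\Big)=O(\zeta)+O(ne^{4k}n^{-k})=O(\zeta)+o(1).$$
For small $\zeta$, with probability at least $1/2$ all runs with $\mu_j\le\zeta\mu_c$ therefore use up their budgets. The last of them alone takes $\Omega(b\mu_c^2)$ iterations. ∎

The general guarantee of [DZ20a] contains a term $b\tilde\mu^2$, where $\tilde\mu$ is the population size from which on the cGA is reliable. Theorem 13 shows that this term is attained on Jump, where it far exceeds the runtime of the well-tuned cGA.

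## 5 Conclusion

On Jump with $K\ln n\le k\le n/20$ and for $n^{K_0}\le\mu\le M$, the cGA can wait at the gap for only $\Theta(n\mu\log\mu)$ iterations. Its lifetime is limited by selection, long before genetic drift would move a neutral frequency. Near the critical population size, a budget of $b\mu^2$ iterations is therefore spent almost entirely on a model that has already collapsed. In this situation the parallel-run cGA, which makes no prediction about the lifetime, is nearly optimal.

We did not optimize the constants $K_0$ and $K$. The theorems thus say nothing about small instances such as $n=50$, $k=10$ in [DZ20a], and for $\mu<n^{K_0}$ we have no lower bound beyond Theorem 1(ii). It also remains open how posterior noise changes the lifetime, and whether the same collapse governs other estimation-of-distribution algorithms on Jump.
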